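\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\title{Worst-Case Multimodal Sampling from Approximate Scores\\ Takes Nearly $\sqrt d$ Parallel Rounds\\ under Every Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a well-chosen smoothing covariance and preconditioner, continuous-time annealed Langevin dynamics samples diagonal Gaussian mixtures within a time horizon that does not depend on the dimension. Can some such design also make the number of sequential steps dimension-free? We prove that, in the worst case and with approximate scores, none can. We let a sampler query the score of the target smoothed by any Gaussian, choose the covariances adaptively, and ask many queries in parallel. If it makes $Q$ queries whose answers have normalized root-mean-square error at most $\eps$, it needs $\Omega(\sqrt d/\log^3(Qd/\eps))$ rounds on some $d$-dimensional mixture of at most $e^d$ Gaussians with a known common covariance. For $Q$ and $1/\eps$ polynomial in $d$ and at least $d$, a known sequential sampler with a single noise shape attains this bound up to logarithms. Thus parallelism and the design of the smoothing, even together, save only logarithmic factors in the worst case. The earlier $\sqrt d$ lower bounds count total queries and concern isotropic noise. We also determine, up to logarithms, the number of rounds needed to reach Wasserstein accuracy $\delta$ for mixtures on a Hilbert space with spectral decay $j^{-\alpha}$. With a polynomial query budget and polynomially accurate scores, it is $\delta^{-1/(\alpha-1)}$.
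\end{abstract}

\section{Introduction}

Annealed Langevin dynamics (ALD) and diffusion models sample a multimodal distribution by following the scores of its Gaussian smoothings, from strong smoothing to weak \cite{SE19}. Their running time is governed by the number of score evaluations that must be made one after another. When the target is a truncation of a measure on a function space, one would like this number to stay bounded as the truncation is refined.

Two ideas suggest that it might. The first is to design the smoothing. Baldassari, Garnier, S{\o}lna and de Hoop \cite{BGSH26a} showed that, for diagonal Gaussian mixtures, a suitable smoothing covariance and preconditioner give continuous-time ALD a dimension-free time horizon. Their bound does not depend on the positions of the modes. Their subsequent discretization analysis \cite{BGSH26b} does restrict the modes, and one may ask whether a better design would remove that restriction. The second idea is to evaluate many scores in parallel. For Lipschitz scores, this reduces the number of rounds to a polylogarithm of the dimension \cite{CRYR24,GCC25}.

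The known lower bounds exclude neither route. Xun and Price \cite{XP26} proved that $\widetilde\Omega(\sqrt d)$ approximate score queries are necessary in dimension $d$, and Chen et al.\ \cite{CCCLWZ26} proved that $\widetilde O(\sqrt d)$ suffice. These results concern isotropic noise. Moreover, the lower bound of \cite{XP26} hides one informative noise level among about $\sqrt d$ candidates, and a parallel sampler can try all of them at once. We therefore ask:
\emph{Is there a choice of smoothing covariances, possibly adaptive and combined with parallel evaluation, that samples every Gaussian mixture in far fewer than $\sqrt d$ sequential steps?}

For scores that are accurate in mean square, the answer is no. Theorem~\ref{thm:main} shows that a sampler making $Q$ queries of accuracy $\eps$ needs
\[
\Omega\!\left(\frac{\sqrt d}{\log^3(Qd/\eps)}\right)
\]
rounds on some mixture of at most $e^d$ Gaussians with a prescribed common covariance. The smoothing covariances may be singular, non-commuting, arbitrarily ill-conditioned and dependent on earlier answers. Computation between rounds is free, so every preconditioner and every integrator is covered. For polynomial $Q$ and $1/\eps$, both at least $d$, the bound is tight up to logarithms. We are not aware of an earlier tight bound on rounds even for isotropic noise.

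The hard target is built on a graph. Each mode is a clique with $n\approx\sqrt d$ vertices. Its center is a sum of independent random vectors, a long one for each vertex and a short one for each edge. As the smoothing is removed, the vertices become identifiable a few at a time, in an order that depends on the noise. The edge vectors are too short to make many vertices identifiable together. They are nevertheless long enough to serve as passwords, so that two vertices found by separate queries cannot be combined. The sampler must therefore grow its clique a few vertices per round. There is room for $n^2$ passwords when $n^2$ is slightly smaller than $d$, which explains the exponent.

Section~\ref{sec:setting} defines the query model, Section~\ref{sec:main} states the results, and Section~\ref{sec:hard} constructs the target and its oracle. The proofs are in the appendices.

\subsection*{Related Work}

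Polynomial guarantees for ALD under weak assumptions were obtained in \cite{GTC25,CAD25}, and dimension-uniform ones in \cite{BGSH26a,BGSH26b}. For mixtures of isotropic Gaussians, the diffusion samplers of \cite{LCW25,GCS26} have no explicit dependence on the dimension. Their cost depends instead on the logarithm of the number of modes or on the radius of the set of means. Both quantities grow with $d$ in our construction.

The closest lower bounds are those of \cite{XP26,CCCLWZ26}, whose oracle model we extend. From \cite{XP26} we take the use of a random code, together with an oracle that withholds information at atypical points. From \cite{CCCLWZ26} we take the idea of spreading the mass over codebooks of different sizes. Both works bound the total number of isotropic queries, whereas we bound the number of rounds and allow all covariances.

For parallel sampling, Anari, Gao and Rubinstein \cite{AGR24} proved that $\widetilde\Omega(d^{1/3})$ rounds are necessary with a different oracle, which returns exact conditional marginals on a discrete product space. Anari et al.\ \cite{ABCHKLV25} gave samplers with $\widetilde O(\sqrt d)$ rounds for that oracle and for Gaussian denoisers. The lower bound of \cite{AGR24} uses blocks that are discovered in a fixed order. Heuristically, this cannot go beyond $d^{1/3}$: the threshold of each of $n$ blocks fluctuates by $\sqrt{n/d}$, which must be less than the spacing $1/n$. Our construction lets the order be random and forces sequential discovery through the edges instead.

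Several of our tools are classical. Sums of random codewords are superposition codes \cite{JB12}. The second-moment estimate in Lemma~\ref{lem:cover} is a soft-covering argument \cite{Wyn75,HV93}, and the extraction of a core resembles the one used for spread set systems \cite{ALWZ21}. The absence of large simultaneous transitions in Lemma~\ref{lem:core} is modeled on subcritical avalanches in the random-field Ising model \cite{SDKKRS93}.

\section{Problem Setting}\label{sec:setting}

We use the framework of \cite{BGSH26a}, restricted to finite mixtures with a common covariance. This restriction only strengthens a lower bound. Let $(e_j)_{j\ge1}$ be an orthonormal basis of a Hilbert space $H$, and let $\Sigma=\Diag(\sigma_j)$ with $\sigma_j>0$ and $\sum_j\sigma_j<\infty$. The target and its truncations are
\[
\rho_\star^\infty=\sum_{i\in I}w_i\,\N(m_i,\Sigma),
\qquad
\rho_\star^D=(P_D)_\#\rho_\star^\infty ,
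\]
where $I$ is finite and $P_D:H\to\R^D$ keeps the first $D$ coordinates. We write $\Sigma^D=\Diag(\sigma_1,\dots,\sigma_D)$.

A \emph{query} is a triple $(D,C,y)$, where $D\ge1$, $C$ is any positive semidefinite $D\times D$ matrix, and $y\in\R^D$. It asks for the score at $y$ of
\[
\rho_C^D:=\rho_\star^D*\N(0,C).
\]

\begin{assumption}[$\eps$-accurate oracle]\label{ass:oracle}
Queries are answered by a deterministic Borel function $\widetilde s$ such that, for every $D$ and every $C$,
\[
\int\big\|(\Sigma^D+C)^{1/2}\big(\widetilde s(D,C,y)-\nabla\log\rho_C^D(y)\big)\big\|^2\,d\rho_C^D(y)\le\eps^2 .
\]
\end{assumption}

For $C=tI$, this implies the condition $t\,\E\|\widetilde s-\nabla\log\rho^D_{tI}\|^2\le\eps^2$ used in \cite{CCCLWZ26}.

A \emph{sampler with $R$ rounds and $Q$ queries} is a measurable randomized procedure that submits at most $R$ batches, containing at most $Q$ queries in total, and then outputs $\widehat X\in H$. Each batch may depend on the random seed and on the answers to earlier batches. The sampler knows $\Sigma$ and the parameters of the problem, but learns about the means only through the oracle. A discretization of ALD or of a reverse diffusion with $R$ score evaluations is such a sampler, with $Q=R$.

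\section{The Number of Rounds}\label{sec:main}

For a set $\mathcal J$ of $d$ coordinates and $x\in H$, write $x^\flat=(x_j/\sqrt{\sigma_j})_{j\in\mathcal J}\in\R^d$. The following theorem is proved in Appendix~\ref{app:main}, using the construction of Section~\ref{sec:hard}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_\star>0$ with the following property. Let $d,Q,R\ge1$ be integers, let $\eps\in(0,1/2)$, put $\ell=\log(Qd/\eps)$, and suppose that
\[
R\le c_\star\,\frac{\sqrt d}{\ell^3}.
\]
Fix $\Sigma$, a set $\mathcal J$ of $d$ coordinates, and a sampler with $R$ rounds and $Q$ queries. Then there exist
\begin{itemize}
\item a mixture $\rho_\star^\infty$ with at most $e^d$ components, whose means are supported on $\mathcal J$ and satisfy $\|m_i^\flat\|^2\le d/\ell$,
\item an $\eps$-accurate oracle for this mixture, and
\item a closed set $\mathcal S\subset\R^d$,
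\end{itemize}
such that
\[
\rho_\star^\infty\big(x^\flat\in\mathcal S\big)\ge1-\eps,
\qquad
\Prob\Big(\dist(\widehat X^\flat,\mathcal S)\ge c_\star\frac{\sqrt d}{\ell}\Big)\ge1-\eps .
\]
In particular, $\mathrm{TV}\big(\rho_\star^\infty,\operatorname{Law}(\widehat X)\big)\ge1-2\eps$.
\end{theorem}

For the matching upper bounds we use the following known result. It is Theorem~1.1 of \cite{CCCLWZ26} with trade-off parameter $d^{-1/2}$.

\begin{theorem}[Chen et al.\ \cite{CCCLWZ26}]\label{thm:upper}
Let $\nu$ be a law on $\R^d$ with second moment at most $d$, and let $t_0,\eps'\in(0,1)$. Suppose that for every $t\ge t_0$ the score of $\nu*\N(0,tI)$ is available with mean-square error at most $\eps^2/t$. Then some sampler makes at most $2\sqrt d\,\ell_0^6$ queries and has total-variation error at most $\eps'+d^{1/4}\ell_0^3\eps$ relative to $\nu*\N(0,t_0I)$, where $\ell_0=O(\log(2d/(t_0\eps')))$.
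\end{theorem}

In the next two statements, a sampler must succeed for every target in the class and every $\eps$-accurate oracle.

\begin{corollary}\label{cor:tv}
Fix $b\ge1$, and let $Q=\lceil d^b\rceil$ and $\eps=d^{-b}$. Consider the finite mixtures whose means are supported on $\mathcal J=\{1,\dots,d\}$ and satisfy $\|m_i^\flat\|^2\le d$. As $d\to\infty$, the least number of rounds that achieves total-variation error $1/4$ is
\[
\Omega_b\big(\sqrt d/\log^3d\big)\qquad\text{and}\qquad O\big(\sqrt d\,\log^6d\big).
\]
The upper bound uses one query per round, with covariances proportional to $\Sigma^d$.
\end{corollary}

Theorem~\ref{thm:main} separates the output from the target in distance as well. It therefore also gives the cost of approximating an infinite-dimensional target in the norm of $H$.

\begin{corollary}\label{cor:hilbert}
Let $\sigma_j=j^{-\alpha}$ with $\alpha>1$. Consider the finite mixtures satisfying
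\[
\sum_{j>k}m_{ij}^2\le\sum_{j>k}\sigma_j\qquad\text{for all }i\in I\text{ and }k\ge0 .
\]
Fix $b\ge3+1/(\alpha-1)$, and let $Q=\lceil\delta^{-b}\rceil$ and $\eps=\delta^b$. As $\delta\to0$, the least number of rounds that achieves error $\delta$ in the $1$-Wasserstein distance on $H$ is $\delta^{-1/(\alpha-1)}$, up to powers of $\log(1/\delta)$.
\end{corollary}

We add three comments.
\begin{itemize}
\item \emph{The hard targets are easy for continuous-time ALD.} Take $\sigma_j=j^{-4}$ and $\mathcal J=\{d+1,\dots,2d\}$. Run ALD with exact scores at truncation $D=2d$, with smoothing $C=\Diag(j^{-2})$ and the identity preconditioner. Start it from $\N(0,\Sigma^D+C)$. By convexity, the initial Kullback--Leibler error is at most $\frac12\max_i\sum_jj^2m_{ij}^2\le1/(2d)$. Proposition~4.1 of \cite{BGSH26a} and the estimate following it then bound the error at horizon $T$ by
\[
\frac1{2d}+\frac1{8T}\sum_{j\ge1}j^{-2}\log(1+j^2).
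\]
So the horizon is dimension-free even from a Gaussian start. Yet any implementation that works on these targets with polynomially many, polynomially accurate score evaluations needs nearly $\sqrt d$ rounds.
\item \emph{Some restriction on the means is necessary.} The constants in the discretization theorem of \cite{BGSH26b} depend on $\sum_j\sup_{i,i'}|m_{ij}-m_{i'j}|^2/\sigma_j^2$. Theorem~\ref{thm:main} holds for every $\Sigma$. Hence, for samplers that access the target only through approximate scores, no condition on the covariance spectrum alone gives a dimension-free number of steps in total variation.
\item \emph{Much larger budgets are covered.} The lower bound is still a power of $d$ when $Q$ and $1/\eps$ are as large as $\exp(d^\gamma)$, for any $\gamma<1/6$.
\end{itemize}

\section{A Mixture Whose Modes Must Be Assembled Sequentially}\label{sec:hard}

Let $K_0$ be a large absolute constant, and put $L=\lceil K_0\ell\rceil$. We choose $c_\star$ so small that the hypothesis of Theorem~\ref{thm:main} gives $16RL^3\le\sqrt d$. Set
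\[
n=\Big\lfloor\frac{\sqrt d}{L^2}\Big\rfloor,\quad
\beta=\frac L{\sqrt d},\quad
r_0=\Big\lfloor\frac{\beta d}{1000}\Big\rfloor,\quad
\tau=\frac{r_0}{\log d},\quad
\delta_0=\frac{\eps^2}{10d},\quad
M=\lceil\delta_0^{-2}\rceil .
\]
Throughout, $K$ denotes absolute constants that do not depend on $K_0$. Taking $K_0$ large makes $L$ exceed any given constant, and makes any given power of $Qd/\eps$ smaller than $e^{L/100}$. We use these two facts freely, together with
\begin{equation}\label{eq:scales}
\beta n\le1/L,\qquad \beta^2d=L^2,\qquad nL^2/\tau\le K/K_0,\qquad n\ge8RL .
\end{equation}
We first construct the mixture in $\R^d$, with identity covariance.

\smallskip
\noindent\textbf{Step 1 (weights).}
Let $F(x)=(1+e^{-(x-2r_0)/\tau})^{-1}$. Let $\xi$ have the logistic law $F$ conditioned on $[r_0,3r_0]$. For each integer $i\in(r_0,3r_0]$, put $b_i=\Prob(\lceil\xi\rceil=i)$ and create $\lceil b_ie^i\rceil$ points sharing the mass $b_i$ equally. This defines a finite probability space.

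Take $n$ disjoint copies of this space, called \emph{slots}, and call their points \emph{vertices}. A vertex $v$ has mass $\pi(v)$ and \emph{rate} $r(v)=-\log\pi(v)$. A \emph{clique} $c$ is a possibly empty set of vertices from distinct slots, and $\pi(c)=\prod_{v\in c}\pi(v)$. An \emph{edge} is a clique of size two. A clique of size $n$ is \emph{full}, and the letter $u$ is reserved for full cliques.

\smallskip
\noindent\textbf{Step 2 (means).}
Attach an independent standard Gaussian vector in $\R^d$ to every vertex and every edge. Let $G$ be the whole family. Let $G_c$ be the subfamily attached to the vertices and edges inside $c$. Define
\[
\mu_c=\sqrt\beta\sum_{v\in c}g_v+\beta\sum_{\text{edges }e\subset c}g_e,
\qquad
\rho=\sum_u\pi(u)\,\N(\mu_u,I_d).
\]
Then $\mu_c\sim\N(0,\theta(|c|)I_d)$, where $\theta(x)=\beta x+\beta^2x(x-1)/2$. By \eqref{eq:scales}, $\theta(n)\le2/L$. All the vectors are isotropic, so no slot has a subspace of its own that a smoothing covariance could single out.

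\subsection{An Oracle That Is Accurate for All Covariances}

After whitening, a query becomes a pair $(A,z)$, where $A\in\R^{d'\times d}$, $1\le d'\le d$, $\|A\|_{\rm op}\le1$ and $z\in\R^{d'}$; see Appendix~\ref{app:main}. We call such an $A$ a \emph{contraction} and $(A,z)$ a \emph{reduced query}. It asks for the posterior mean of the center $\mu_U$, $U\sim\pi$, given $A\mu_U+\N(0,I)=z$.

Write $\varphi(\,\cdot\,;m,V)$ for the density of $\N(m,V)$, and set
\[
W_c(z)=\pi(c)\,\varphi\big(z;\,A\mu_c,\ I+(\theta(n)-\theta(|c|))AA^\top\big).
\]
The density of the observation and the posterior mean are
\[
\rho_A=\sum_uW_u,\qquad \bar\mu_A=\rho_A^{-1}\sum_uW_u\,\mu_u .
\]
For fixed $(A,z)$ and cliques $c\subset c'$, Gaussian convolution gives
\begin{equation}\label{eq:mart}
\E[W_{c'}(z)\mid G_c]=\pi(c'\setminus c)\,W_c(z).
\end{equation}

An edge $e$ \emph{passes} if $\langle g_e,A^\top z\rangle>\sqrt L\,\|A^\top z\|$. A clique is \emph{admissible} if all its edges pass. The \emph{core} of $u$, written $\core(u,z)$, is the clique $c\subset u$ that maximizes $W_c(z)e^{L|c|}$. Ties are broken by a fixed order on sets of slots. Informally, the core is the part of $u$ that $z$ identifies or nearly identifies. Define
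\[
N_c(z)=\one\{c\text{ admissible}\}\sum_{u\supset c}W_u(z)\,\one\big\{\core(u,z)=c,\ \|\mu_u\|\le\sqrt d\big\}\,\big(1,\mu_u/\sqrt d\big)\in\R^{1+d}.
\]
Integrating out all vectors other than $G_c$ gives
\[
\bar N_c(z):=\E[N_c(z)\mid G_c]=:\widehat W_c(z)\,\big(1,\widehat\mu_c(z)/\sqrt d\big),
\]
with $\widehat\mu_c=0$ if $\widehat W_c=0$. Finally, set
\[
\widetilde W_c(z)=W_c(z)\,e^{-L|c|}\,\one\{c\text{ admissible}\}.
\]
The quantities $\widehat W_c$, $\widehat\mu_c$ and $\widetilde W_c$ depend on $G$ only through $G_c$. They satisfy $\|\widehat\mu_c\|\le\sqrt d$ and, by \eqref{eq:mart},
\begin{equation}\label{eq:dom}
0\le\widehat W_c\le W_c\,\one\{c\text{ admissible}\}\le e^{Ln}\,\widetilde W_c .
\end{equation}

The randomized oracle computes its answer $o(A,z)$ as follows, using fresh randomness for each query.
\begin{enumerate}
\item It draws an \emph{anchor} $c_0$ from the law $\nu_z(c)\propto\widetilde W_c(z)$. The empty clique always has positive weight.
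\item It draws $c_1,\dots,c_M$ independently, with probabilities proportional to $\widehat W_c(z)\one\{|c|\le|c_0|+L\}$, and returns the average of the $\widehat\mu_{c_i}(z)$. If all these weights vanish, it returns $0$.
\end{enumerate}
The oracle is made deterministic in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:accuracy}
Let $\mathcal A$ be a fixed set of at most $\exp(d^2L)$ contractions. With probability at least $9/10$ over $G$, every full clique satisfies $\|\mu_u\|^2\le8d/L$, and
\[
\int\E\big[\|o(A,z)-\bar\mu_A(z)\|\,\big|\,G\big]\,\rho_A(z)\,dz\le2\delta_0\sqrt d
\qquad\text{for all }A\in\mathcal A .
\]
\end{proposition}

The proof, in Appendix~\ref{app:accuracy}, has two main parts. The vectors outside the core average out, so $\bar N_c$ can replace $N_c$. At a typical observation, the anchor is at most $L$ vertices smaller than the core, so the cap on $|c|$ has almost no effect.

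\subsection{Progress per Round}

At the points that a sampler can produce, the cap does have an effect. The anchor is almost always contained in a clique that the oracle drew in an earlier round. Each round thus adds at most $L$ vertices, which leads to the following statement. It is proved in Appendix~\ref{app:depth}.

\begin{proposition}\label{prop:depth}
There is a closed set $\mathcal S=\mathcal S(G)\subset\R^d$ with $\E\,\rho(\mathcal S^c)\le e^{-L/3}$ and the following property. If an algorithm makes at most $Q$ reduced queries to the randomized oracle in $R$ rounds and outputs $x\in\R^d$, then
\[
\Prob\big(\dist(x,\mathcal S)\le nL/100\big)\le e^{-L/3}.
\]
The probability is over $G$, the oracle and the algorithm.
\end{proposition}

\section{Discussion and Future Work}

For worst-case Gaussian mixtures, polynomial query budgets and sufficiently small polynomial score errors, the optimal number of rounds is $\sqrt d$ up to logarithms. It does not change when one allows parallel queries or arbitrary Gaussian smoothings. A dimension-free time horizon therefore leads to a dimension-free algorithm only under further assumptions on the modes.

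Our hard mixtures have $\exp(d/\operatorname{polylog}d)$ components, and the theorem is compatible with large gains from preconditioning on particular targets. The proof also relies on the mean-square error model, since the oracle may be wrong at atypical points. It says nothing about exact scores. In particular, it does not close the gap between the bounds of \cite{AGR24} and \cite{ABCHKLV25} for exact conditional marginals. An algebraic version of the clique construction would be a natural approach to that problem.

\appendix

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Reducing the queries.}
Index the coordinates of $\R^d$ by $\mathcal J$, and let $\iota x=\sum_{j\in\mathcal J}\sqrt{\sigma_j}\,x_je_j$. Take
\[
\rho_\star^\infty=\sum_u\pi(u)\,\N(\iota\mu_u,\Sigma).
\]
Under this law, $x^\flat$ has law $\rho$. Each slot has at most $2e^{3r_0}$ vertices and $nr_0\le d/(1000L)$, so there are at most $e^d$ components.

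Given a query $(D,C,y)$, put $B=(\Sigma^D+C)^{-1/2}P_D\iota$. Then $\|B\|_{\rm op}\le1$, because $(P_D\iota)(P_D\iota)^\top\preceq\Sigma^D$. Let $d'=\min(D,d)$. By Gram--Schmidt, choose $O\in\R^{D\times d'}$ with orthonormal columns whose span contains the range of $B$. Set
\[
A=O^\top B,\qquad z=O^\top(\Sigma^D+C)^{-1/2}y .
\]
If $y\sim\rho_C^D$, then $z\sim\rho_A$, and the posterior of the component given $y$ depends only on $z$. Therefore
\[
\nabla\log\rho_C^D(y)=(\Sigma^D+C)^{-1}\big(P_D\iota\,\bar\mu_A(z)-y\big).
\]
Replacing $\bar\mu_A(z)$ by a vector $o$ causes an error $\|B(o-\bar\mu_A(z))\|\le\|o-\bar\mu_A(z)\|$ in the norm of Assumption~\ref{ass:oracle}.

Let $\mathcal A$ be a set of contractions containing, for each $d'\le d$, a $(\delta_0/\sqrt d)$-net in operator norm. The volume bound allows $|\mathcal A|\le d(3\sqrt d/\delta_0)^{d^2}\le\exp(d^2L)$. We answer the query using $o=o(A',z)$, where $A'$ is the first nearest point to $A$ in $\mathcal A$. The sampler then becomes an algorithm that makes reduced queries $(A',z)$ and outputs $x=\widehat X^\flat$. We let this algorithm answer repeated reduced queries from memory, which does not change its behavior against a deterministic oracle.

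\paragraph{Making the oracle deterministic.}
Partition each $\R^{d'}$ into dyadic cubes of side $2^{-k}$. Draw one independent random seed for each pair consisting of $A'\in\mathcal A$ and a cube. Use that seed for all queries $(A',z)$ with $z$ in the cube. Given $G$ and the seeds, this is a deterministic Borel oracle.

This oracle can be coupled with the randomized one until two distinct queries use the same seed. A run against the randomized oracle has finitely many distinct queries, so the probability of such a collision tends to zero as $k\to\infty$. For large $k$, Proposition~\ref{prop:depth} thus gives
\begin{equation}\label{eq:frozen}
\Prob\big(\dist(x,\mathcal S)\le nL/100\big)\le2e^{-L/3}.
\end{equation}

Fix $G$ as in Proposition~\ref{prop:accuracy}, so that all $\|\mu_u\|\le\sqrt d$. For $A'\in\mathcal A$, the error $\int\|o-\bar\mu_{A'}\|\rho_{A'}$ is a sum of independent terms, one for each cube. Each term is at most $2\sqrt d$ times the mass of its cube, and this mass is at most $2^{-k}$. The variance of the sum is therefore at most $4d\,2^{-k}$. Since $\mathcal A$ is finite, for large $k$ all these errors are at most $3\delta_0\sqrt d$, with conditional probability at least $9/10$.

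\paragraph{Accuracy for every covariance.}
We have $\|(A-A')\mu_u\|\le\delta_0$, so $\sum_u\int|W_u^A-W_u^{A'}|\le\delta_0$. Also $\rho_A\|o-\bar\mu_A\|=\|\sum_uW_u^A(o-\mu_u)\|$ and $\|o-\mu_u\|\le2\sqrt d$. On the event just described, it follows that
\[
\int\|o(A',z)-\bar\mu_A(z)\|\,\rho_A(z)\,dz\le5\delta_0\sqrt d
\]
for every contraction $A$. The norm in the integrand is at most $2\sqrt d$, so the mean-square error is at most $10\delta_0d=\eps^2$. Thus, with probability at least $4/5$, the oracle is $\eps$-accurate and all $\|\mu_u\|^2\le8d/L\le d/\ell$.

\paragraph{Conclusion.}
By Markov's inequality, $\rho(\mathcal S^c)>\eps$ has probability at most $e^{-L/3}/\eps$. By \eqref{eq:frozen}, the probability of $\dist(x,\mathcal S)\le nL/100$, conditional on $G$ and the seeds, exceeds $\eps$ with probability at most $2e^{-L/3}/\eps$. These two bounds sum to less than $1/2$. Some realization of $G$ and the seeds therefore has all the required properties. Finally, $nL/100\ge\sqrt d/(200L)\ge c_\star\sqrt d/\ell$ when $c_\star$ is small enough. \qed

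\subsection{Proof of Corollary \ref{cor:tv}}

The lower bound is Theorem~\ref{thm:main}. For the upper bound, let $\nu$ be the law of $x^\flat/\sqrt2$. Its second moment is at most $d$. Queries with $D=d$ and $C=2t\Sigma^d$ provide the scores required by Theorem~\ref{thm:upper}. Apply that theorem with $t_0=d^{-2}$ and $\eps'=1/10$. The components of $\nu$ have covariance $I/2$, so
\[
\mathrm{TV}\big(\nu,\nu*\N(0,t_0I)\big)\le Kt_0\sqrt d .
\]
The total error is less than $1/4$ for large $d$, and the number of queries is $O(\sqrt d\log^6d)\le Q$. The coordinates beyond the $d$-th are independent Gaussians with known variances, and require no query. \qed

\subsection{Proof of Corollary \ref{cor:hilbert}}

For the lower bound, take $d=\lfloor(\delta\log^2(1/\delta))^{-2/(\alpha-1)}\rfloor$ and $\mathcal J=\{d+1,\dots,2d\}$. Then $\ell$ is of order $\log(1/\delta)$. For small $\delta$, the means given by Theorem~\ref{thm:main} satisfy $\|m_i\|^2\le d^{1-\alpha}/\ell\le\sum_{j>2d}\sigma_j$. They vanish beyond coordinate $2d$, so the mixture belongs to the class.

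Suppose $R\le c_\star\sqrt d/\ell^3$. Under any coupling of $\widehat X$ with $X\sim\rho_\star^\infty$, with probability at least $1-2\eps$,
\[
\|\widehat X-X\|\ge(2d)^{-\alpha/2}\,c_\star\sqrt d/\ell .
\]
The right side is of order $\delta\log(1/\delta)$. Hence the Wasserstein error exceeds $\delta$ when $\delta$ is small.

For the upper bound, choose $d$ of order $\delta^{-2/(\alpha-1)}$ so that $2\sum_{j>d}\sigma_j\le(\delta/4)^2$. Put
\[
t_0=\frac{\delta^2}{16d},\qquad V=1+2\sum_j\sigma_j,\qquad \varrho=\frac{4V}{\delta}.
\]
For small $\delta$ we have $V\le d$. Apply Theorem~\ref{thm:upper} to $\rho_\star^d$ with $\eps'=\delta/(16\varrho)$. By the choice of $b$, for small $\delta$ it makes at most $Q$ queries and has total-variation error at most $\delta/(8\varrho)$. Project its output onto the centered ball of radius $\varrho$.

Truncation and smoothing each cost at most $\delta/4$ in Wasserstein distance. Projecting the smoothed target costs at most $V/\varrho=\delta/4$. The total-variation error costs at most $2\varrho\cdot\delta/(8\varrho)=\delta/4$. The number of rounds is $\sqrt d$ times a power of $\log(1/\delta)$. \qed

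\section{Proofs of Section \ref{sec:hard}}

\subsection{Proof of Proposition \ref{prop:accuracy}}\label{app:accuracy}

Fix a contraction $A$. In the \emph{planted experiment}, we draw $G$ and $U\sim\pi$ independently, and then draw $Z\sim\N(A\mu_U,I)$. For a set of slots $T\subset[n]$, let $U_T$ be the corresponding subclique, and let $r_j$ be the rate of the vertex of $U$ in slot $j$. Put
\[
S(T)=\log\frac{W_{U_T}(Z)}{\pi(U_T)},
\qquad
\Phi(T)=S(T)+\sum_{j\in T}(L-r_j).
\]
The core is $U_{T^\ast}$, where $T^\ast$ maximizes $\Phi$.

Let $\mathcal G$ consist of $Z$ and of the vectors $G_U$, indexed by slots and pairs of slots. The function $S$ is determined by $\mathcal G$. The law of $\mathcal G$ given $U=u$ does not depend on $u$. Hence the rates $r_j$ are independent of one another and of $\mathcal G$.

The proof has three steps.
\begin{enumerate}
\item We use this independence to transfer estimates from a fixed set $T$ to the random set $T^\ast$, and to show that $\Phi$ falls off quickly away from $T^\ast$ (Lemmas~\ref{lem:rates}--\ref{lem:core}).
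\item We bound the expected error of the oracle (Lemmas~\ref{lem:cover} and~\ref{lem:anchor}).
\item We make the bound simultaneous over $\mathcal A$ by concentration.
\end{enumerate}

\subsubsection*{(1) Structure of the core}

\begin{lemma}\label{lem:rates}
All rates are at least $r_0$. There is $\kappa\ge1$ with $\kappa^n\le2$ such that, for $x\in\R$ and $t\ge0$,
\begin{align*}
\Prob(r_j\le x)&\le\kappa F(x), &
\Prob(x-t\le r_j\le x)&\le\kappa F(x)\,(t+2)/\tau,\\
\Prob(r_j\ge x)&\le\kappa(1-F(x)), &
\Prob(x\le r_j\le x+t)&\le\kappa(1-F(x))\,(t+2)/\tau .
\end{align*}
\end{lemma}

\begin{proof}
We have $F'=F(1-F)/\tau$. Thus $\log F$ and $\log(1-F)$ are concave and $(1/\tau)$-Lipschitz. On $[r_0,3r_0]$ we have $F'\ge1/(4d\tau)$, so $b_ie^i\ge1$. The vertices created for $i$ therefore have rates in $[i,i+\log2]$, and we may couple so that $\xi\le r_j\le\xi+2$. The logistic law gives $[r_0,3r_0]$ mass $(d-1)/(d+1)$. The four bounds follow with $\kappa=e^{2/\tau}(d+1)/(d-1)$, and \eqref{eq:scales} gives $\kappa^n\le2$.
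\end{proof}

Fix $T\subset[n]$. For a set function $f$ and $J\subset[n]$, write
\[
\partial_Jf=f(T\triangle J)-f(T),\qquad
\Rem_Jf=\partial_Jf-\sum_{j\in J}\partial_{\{j\}}f .
\]
Define $a_j=a_j(T)=S(T\cup\{j\})-S(T\setminus\{j\})$, and
\[
\Xi_T^{\rm in}=\frac1\tau\sum_{j\in T}(a_j-\E a_j),\qquad
\Xi_T^{\rm out}=\frac1\tau\sum_{j\notin T}(a_j-\E a_j).
\]
With $K_1$ the absolute constant chosen in the next proof, call $T$ \emph{regular} if
\begin{equation}\label{eq:regular}
|\Xi_T^{\rm out}|\le\frac L8,\qquad
\max_j|a_j-\E a_j|\le\frac{r_0}4,\qquad
|\Rem_JS|\le K_1L^2|J|^2\quad\text{for all }J .
\end{equation}
Regularity depends only on $T$ and $\mathcal G$.

\begin{lemma}\label{lem:gauss}
There are numbers $0\le\bar a_0\le\dots\le\bar a_{n-1}\le\beta\|A\|_F^2$ such that $\E a_j=\bar a_{|T|-1}$ for $j\in T$, and $\E a_j=\bar a_{|T|}$ for $j\notin T$. For every fixed $T$,
\[
\E e^{8|\Xi_T^{\rm in}|}+\E e^{8|\Xi_T^{\rm out}|}\le K,
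\qquad
\Prob(T\text{ is not regular})\le Ke^{-L}.
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $AA^\top$, with eigenvalues $\omega_1,\dots,\omega_{d'}\in[0,1]$. The coordinates of $Z-A\mu_{U_T}$ are independent as processes indexed by $T$. The coordinate with eigenvalue $\omega$ has the form
\[
Y(T)=\zeta_0+\sqrt\omega\Big(\sqrt\beta\sum_{j\notin T}\zeta_j+\beta\sum_{\{i,j\}\not\subset T}\zeta_{ij}\Big),
\]
where the $\zeta$'s are independent standard normal variables. Its variance is $e^{-2h(|T|)}\in[1,2]$, where
\[
h(x)=-\tfrac12\log\big(1+\omega(\theta(n)-\theta(x))\big).
\]
Put $X(T)=e^{h(|T|)}Y(T)$, which is standard normal. Restoring the coordinate index $l$, we have
\[
S(T)=\text{const}+\sum_{l\le d'}\Big(h_l(|T|)-\tfrac12X_l(T)^2\Big).
\]
On $[0,n]$ we have $0<\theta'\le2\beta$ and $\theta''=\beta^2$. Hence
\[
0\le h'\le\omega\beta,\qquad 0\le h''\le3\beta^2,\qquad |(e^h)'|\le\beta,\qquad |(e^h)''|\le4\beta^2 .
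\]
This proves the first claim, with $\bar a_m=\sum_l(h_l(m+1)-h_l(m))$.

Let $k=|J|$, so that $\beta k\le1/L$. For a function of the form $f(|T|)$, the linear terms cancel in $\Rem_J$, and Taylor's formula gives $|\Rem_Jf|\le k^2\sup|f''|$. In particular,
\begin{equation}\label{eq:remmean}
|\E\Rem_JS|\le3L^2k^2 .
\end{equation}
Only vertices and edges meeting $J$ contribute to $\partial_JY$. Only edges inside $J$ contribute to $\Rem_JY$, each with a sign. In $L^2$ norm, therefore,
\[
\|\partial_JY\|_2^2\le\beta k+\beta^2kn\le2\beta k,\qquad \|\Rem_JY\|_2\le\beta k .
\]
Apply the product rule $\partial_J(fg)=f(T)\partial_Jg+g(T)\partial_Jf+\partial_Jf\,\partial_Jg$ to $X=e^hY$. It gives
\[
\|\partial_JX\|_2\le K\sqrt{\beta k},\qquad \|\Rem_JX\|_2\le K\beta k .
\]
Next,
\begin{align*}
\partial_J(X^2)&=2X(T)\,\partial_JX+(\partial_JX)^2,\\
\Rem_J(X^2)&=2X(T)\Rem_JX+(\partial_JX)^2-\sum_{j\in J}(\partial_{\{j\}}X)^2 .
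\end{align*}
The $L^4$ and $L^2$ norms of a Gaussian variable are comparable, so
\[
\|\Rem_J(X^2)\|_2\le K\beta k,\qquad
\Big\|\sum_{j\in J}\partial_{\{j\}}(X^2)\Big\|_2\le K\sqrt{\beta k}.
\]

A centered Gaussian quadratic form $\chi$ satisfies $\log\E e^{t\chi}\le t^2\|\chi\|_2^2$ whenever $|t|\,\|\chi\|_2\le1/4$, as one sees by diagonalizing it. Summing over the independent coordinates gives, for $|t|\le1$,
\begin{align}
\log\E\exp\Big(t\sum_{j\in J}(\partial_{\{j\}}S-\E\partial_{\{j\}}S)\Big)&\le Kt^2\beta d\,k,\label{eq:mgf1}\\
\log\E\exp\big(t(\Rem_JS-\E\Rem_JS)\big)&\le Kt^2L^2k^2 .\label{eq:mgf2}
\end{align}

Note that $\partial_{\{j\}}S=-a_j$ for $j\in T$, and $\partial_{\{j\}}S=a_j$ otherwise. Take $J=T$ or $J=T^c$ in \eqref{eq:mgf1}, with $t=\pm8/\tau$. Since $\beta dn/\tau^2\le K(\log d)^2/L^3\le1$, this gives the exponential moments. It also gives $\Prob(|\Xi_T^{\rm out}|>L/8)\le Ke^{-L}$.

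Take $k=1$ and $|t|$ a small absolute constant in \eqref{eq:mgf1}. The second condition in \eqref{eq:regular} then fails with probability at most $2ne^{-\beta d/K}\le e^{-L}$.

Finally, use \eqref{eq:remmean} and \eqref{eq:mgf2} with $t=\pm1$. For a suitable absolute constant $K_1$, they give $\Prob(|\Rem_JS|>K_1L^2k^2)\le2e^{-L^2k^2}$. There are at most $n^k$ sets $J$ of size $k$, and the sum over $k\ge1$ is at most $e^{-L}$.
\end{proof}

For $|T|=m$, define
\[
p_T=F(\bar a_{m-1}+L)^m,\qquad q_T=\big(1-F(\bar a_m+L)\big)^{n-m},
\]
with empty products equal to one. Since $\bar a_{m-1}\le\bar a_m$, the sum of $p_Tq_T$ over sets of size $m$ is at most a binomial probability. Hence
\begin{equation}\label{eq:count}
\sum_Tp_Tq_T\le n+1 .
\end{equation}
Bounding the concave functions $\log F$ and $\log(1-F)$ by their tangent lines gives
\begin{equation}\label{eq:tangent}
\prod_{j\in T}F(a_j+L)\le p_T\,e^{|\Xi_T^{\rm in}|},
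\qquad
\prod_{j\notin T}\big(1-F(a_j+L)\big)\le q_T\,e^{|\Xi_T^{\rm out}|}.
\end{equation}
These estimates let us avoid a union bound over the $2^n$ possible values of $T^\ast$.

\begin{lemma}\label{lem:core}
In the planted experiment, with probability at least $1-e^{-L/3}$:
\begin{enumerate}
\item[(i)] $T^\ast$ is regular;
\item[(ii)] $\Phi(T')\le\Phi(T^\ast)-L^2|T'\triangle T^\ast|^2$ whenever $|T'\triangle T^\ast|>L$;
\item[(iii)] the core is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $T$, define the gaps $\Delta_j=-\partial_{\{j\}}\Phi$. Thus $\Delta_j=a_j+L-r_j$ for $j\in T$, and $\Delta_j=r_j-a_j-L$ otherwise. If $T^\ast=T$, all gaps are nonnegative. They are independent given $\mathcal G$. Lemma~\ref{lem:rates} and \eqref{eq:tangent} therefore give
\[
\Prob(T^\ast=T\mid\mathcal G)\le\Pi_T:=2p_Tq_T\,e^{|\Xi_T^{\rm in}|+|\Xi_T^{\rm out}|}.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:gauss} and \eqref{eq:count}, statement (i) fails with probability at most
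\[
\sum_T\E\big[\Pi_T\one\{T\text{ is not regular}\}\big]\le Kne^{-L/2}.
\]

For (ii), fix an integer $k>L$. Put $t_k=2(K_1+1)L^2k$ and $i=\lceil k/2\rceil$. By the interval bounds of Lemma~\ref{lem:rates}, the conditional probability that $T^\ast=T$ and at least $i$ gaps are at most $t_k$ is bounded by
\[
\Pi_T\binom ni\Big(\frac{t_k+2}\tau\Big)^i
\le\Pi_T\Big(\frac{KnL^2}\tau\Big)^i\le\Pi_T\,e^{-k}.
\]
The last step uses \eqref{eq:scales}. Summing over $T$ and $k>L$, and taking expectations, gives at most $Kne^{-L}$.

Outside this event, any $k>L$ gaps at $T^\ast$ sum to at least $kt_k/2=(K_1+1)L^2k^2$. The function $\Phi-S$ is additive, so $\Rem_J\Phi=\Rem_JS$. If $T^\ast$ is also regular, then for $|J|=k$,
\[
\partial_J\Phi=-\sum_{j\in J}\Delta_j+\Rem_JS\le-L^2k^2 .
\]

For (iii), suppose first that $\|A\|_F^2<d/5000$. Then all $\bar a_m\le r_0/4$. If $T^\ast$ is regular, then $a_j+L\le r_0/2+L<r_j$ for all $j$. This forces $T^\ast=\emptyset$, and the empty clique is admissible.

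Suppose instead that $\|A\|_F^2\ge d/5000$. Let $g$ be the vector of an edge of $U$. Then $A^\top Z=\beta A^\top Ag+\zeta$, where $\zeta$ is centered Gaussian, independent of $g$, with covariance at most $2I$. Except with probability $Ke^{-d/K}+e^{-L/2}$,
\[
\|Ag\|^2\ge10^{-4}d,\qquad \|g\|,\|\zeta\|\le2\sqrt d,\qquad \langle g,\zeta\rangle\ge-\sqrt L\,\|\zeta\| .
\]
In that case $\|A^\top Z\|\le3\sqrt d$ and $\langle g,A^\top Z\rangle\ge10^{-4}L\sqrt d-2\sqrt{Ld}>3\sqrt{Ld}$, so the edge passes. Take a union bound over the edges of $U$. The total failure probability for (i)--(iii) is at most $Kn^2e^{-L/2}\le e^{-L/3}$.
\end{proof}

\subsubsection*{(2) Expected error of the oracle}

Define three functions of $G$:
\begin{align*}
\mathcal E_{\rm test}&=\int\sum_uW_u(z)\,\one\{\core(u,z)\text{ is not admissible}\}\,dz,\\
\mathcal E_{\rm avg}&=\int\sum_c\|N_c(z)-\bar N_c(z)\|\,dz,\\
\mathcal E_{\rm cap}&=\int\sum_c\widehat W_c(z)\,\nu_z\big(\{c_0:|c_0|<|c|-L\}\big)\,dz .
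\end{align*}
Lemma~\ref{lem:core} gives $\E\,\mathcal E_{\rm test}\le e^{-L/3}$.

\begin{lemma}\label{lem:cover}
We have $\E\,\mathcal E_{\rm avg}\le e^{-L/5}$.
\end{lemma}

\begin{proof}
Fix $z$ and a clique $c$ with slot set $T$. For $u\supset c$, compute the $a_j(T)$ and the regularity of $T$ from $(G_u,z)$. Put
\[
\chi_u=W_u(z)\,\one\big\{\core(u,z)=c,\ c\text{ admissible},\ \|\mu_u\|\le\sqrt d,\ T\text{ regular}\big\},
\]
and let $N_c^{\rm reg}=\sum_{u\supset c}\chi_u\,(1,\mu_u/\sqrt d)$. By Lemma~\ref{lem:core}(i), the omitted terms and their conditional expectations contribute at most $2\sqrt2\,e^{-L/3}$ to $\E\,\mathcal E_{\rm avg}$.

For $c'\supset c$, set $\Theta_{c'}=\sum_{u\supset c'}\E[\chi_u\mid G_{c'}]$. If $u\cap u'=c'$, then $G_u$ and $G_{u'}$ are independent given $G_{c'}$. In particular, pairs with $u\cap u'=c$ contribute nothing to the variance of $N_c^{\rm reg}$ given $G_c$. Any other pair contributes at most
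\[
2\,\E[\chi_u\chi_{u'}\mid G_c]+2\,\E[\chi_u\mid G_c]\,\E[\chi_{u'}\mid G_c].
\]
Group the first terms according to $c'=u\cap u'$. Group the second terms according to a common vertex $v\notin c$, and apply Jensen's inequality to $\Theta_{c\cup\{v\}}$. This gives
\begin{equation}\label{eq:var}
\E\big[\|N_c^{\rm reg}-\E[N_c^{\rm reg}\mid G_c]\|^2\,\big|\,G_c\big]\le4\sum_{c'\supsetneq c}\E[\Theta_{c'}^2\mid G_c].
\end{equation}

We now bound $\Theta_{c'}$ pointwise. Call $c$ \emph{stable} if its rates satisfy $r_j\le a_j(T)+L$ for all $j\in T$. This depends only on $c$, $G_c$ and $z$. Set
\[
V_c=q_T\,W_c\,\one\{c\text{ stable}\}.
\]
Let $c'\supsetneq c$ have slot set $T'$, and put $k=|T'\setminus T|$. If $u\supset c'$ and $\chi_u\ne0$, the maximality of the core implies that
\begin{itemize}
\item $c$ is stable;
\item $W_{c'}\le e^{-Lk}W_c$;
\item the rates of $u$ satisfy $r_j\ge a_j+L$ for all $j\notin T'$.
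\end{itemize}
The first two conditions are determined by $G_{c'}$. Given $G_{c'}$, the slot-indexed vectors $G_u$ have the same law for all $u\supset c'$. We may therefore fix these vectors and sum first over $u\setminus c'$, with weights $\pi(u\setminus c')$.

Regularity gives $a_j+L\le2\beta d$. Hence $1-F(a_j+L)\ge\frac12e^{-2\beta d/\tau}\ge e^{-L/8}$ for every $j$. By Lemma~\ref{lem:rates}, \eqref{eq:tangent} and regularity, the third condition has total weight at most
\[
2\prod_{j\notin T'}\big(1-F(a_j+L)\big)\le2q_T\,e^{L/8}e^{Lk/8}.
\]
Integrating over the vectors with \eqref{eq:mart}, and using the first two conditions, we obtain
\[
\Theta_{c'}\le2e^{-3Lk/4}\,V_c .
\]
For each $T'$, the sum of $\E[\Theta_{c'}\mid G_c]$ over the cliques $c'\supset c$ with slot set $T'$ equals $\Theta_c$, and $\Theta_c\le\widehat W_c$. Thus \eqref{eq:var} is at most
\[
8\widehat W_cV_c\sum_{k\ge1}n^ke^{-3Lk/4}\le e^{-L/2}\,\widehat W_cV_c .
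\]

Each $u$ has exactly one core, so $\E\int\sum_c\widehat W_c\le1$. Also, $W_c(z)$ is the joint density of $(U_T,Z)$ at $(c,z)$, given $G_c$. By Lemmas~\ref{lem:rates} and~\ref{lem:gauss}, \eqref{eq:count} and \eqref{eq:tangent},
\[
\E\int\sum_cV_c=\sum_Tq_T\,\Prob(U_T\text{ stable})\le2\sum_Tp_Tq_T\,\E e^{|\Xi_T^{\rm in}|}\le Kn .
\]
Cauchy--Schwarz over $(G,c,z)$ now gives
\[
\E\,\mathcal E_{\rm avg}\le2\sqrt2\,e^{-L/3}+\sqrt{Kn}\,e^{-L/4}\le e^{-L/5}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:anchor}
We have $\E\,\mathcal E_{\rm cap}\le2e^{-L/5}$.
\end{lemma}

\begin{proof}
Replacing $\widehat W_c$ by the first coordinate of $N_c$ changes $\mathcal E_{\rm cap}$ by at most $\mathcal E_{\rm avg}$. After this replacement, the expectation is at most the planted probability that an anchor $c_0\sim\nu_Z$ satisfies $|c_0|<|T^\ast|-L$.

Condition on $(U,G_U,Z)$, and assume the conclusions of Lemma~\ref{lem:core}. The core is admissible, so
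\[
\sum_c\widetilde W_c(Z)\ge e^{\Phi(T^\ast)-2L|T^\ast|}.
\]
The vectors outside $G_U$ are still independent standard Gaussians. For a clique $c$ with $c\cap U=U_{T'}$, identity \eqref{eq:mart} gives
\[
\E[\widetilde W_c(Z)\mid U,G_U,Z]\le\pi(c\setminus U)\,e^{-L|c\setminus U|}\,e^{\Phi(T')-2L|T'|}.
\]
The sum of $\pi(c\setminus U)e^{-L|c\setminus U|}$ over all choices of $c\setminus U$ is at most $(1+e^{-L})^n\le2$. If $|c|<|T^\ast|-L$, then $k=|T'\triangle T^\ast|$ exceeds $L$. By Lemma~\ref{lem:core}(ii), the conditional probability of such an anchor is at most
\[
2\sum_{k>L}n^ke^{-L^2k^2+2Lk}\le e^{-L}.
\]
Altogether, $\E\,\mathcal E_{\rm cap}\le e^{-L/5}+e^{-L/3}+e^{-L}\le2e^{-L/5}$.
\end{proof}

Put $\mathcal E=\mathcal E_{\rm test}+\mathcal E_{\rm avg}+\mathcal E_{\rm cap}$, so that $\E\,\mathcal E\le e^{-L/6}$. We next show that $\mathcal E$ controls the error of the oracle when all $\|\mu_u\|\le\sqrt d$.

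Let $N=\rho_A\,(1,\bar\mu_A/\sqrt d)$. Given the anchor, write
\[
N'=\sum_{|c|\le|c_0|+L}\bar N_c=w'\,(1,o'/\sqrt d),
\]
with $o'=0$ if $w'=0$. Then $o'$ is the conditional mean of the answer, and $\|o'\|\le\sqrt d$. We have
\[
\rho_A\|o'-\bar\mu_A\|\le|\rho_A-w'|\sqrt d+\|w'o'-\rho_A\bar\mu_A\|\le\sqrt{2d}\,\|N-N'\|,
\]
and
\[
\|N-N'\|\le\sqrt2\sum_{u:\ \core(u,z)\text{ not admissible}}W_u+\sum_c\|N_c-\bar N_c\|+\sqrt2\sum_{|c|>|c_0|+L}\widehat W_c .
\]
Averaging $M$ draws adds an expected error of at most $\sqrt{d/M}\le\delta_0\sqrt d$. Hence
\begin{equation}\label{eq:error}
\int\E\big[\|o-\bar\mu_A\|\,\big|\,G\big]\,\rho_A\,dz\le(2\mathcal E+\delta_0)\sqrt d .
\end{equation}

\subsubsection*{(3) Uniformity over the contractions}

Let $f$ be a vertex or an edge, regarded as a clique, and replace $g_f$ by an arbitrary vector. Only the terms indexed by cliques containing $f$ change. Whatever the vectors are,
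\[
\sum_{u\supset f}\int W_u=\pi(f),\qquad \sum_{c\supset f}\int W_c\le2^n\pi(f).
\]
So $\mathcal E_{\rm test}+\mathcal E_{\rm avg}$ changes by at most $K2^n\pi(f)$.

To treat $\mathcal E_{\rm cap}$, mark the changed quantities with a prime, and let $\|\cdot\|_1$ sum over cliques. We have $\|\nu_z-\nu_z'\|_1\le2\|\widetilde W-\widetilde W'\|_1/\|\widetilde W\|_1$. By \eqref{eq:dom}, the integrand of $\mathcal E_{\rm cap}$ changes by at most
\[
\|\widehat W-\widehat W'\|_1+\|\widehat W\|_1\|\nu_z-\nu_z'\|_1
\le\|\widehat W-\widehat W'\|_1+2e^{Ln}\|\widetilde W-\widetilde W'\|_1 .
\]
Consequently, $\mathcal E$ changes by at most $e^{2Ln}\pi(f)$.

McDiarmid's inequality \cite{McD89} states that a function of independent variables with bounded differences $d_f$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_fd_f^2)$. Here $\sum_f\pi(f)^2\le n^2e^{-r_0}$. Moreover $Ln\le\sqrt d/L$, whereas $r_0\ge L\sqrt d/1250$. Therefore
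\[
\Prob\big(\mathcal E>2e^{-L/6}\big)\le\exp\big(-2n^{-2}e^{r_0-4Ln-L/3}\big)\le\exp\big(-e^{r_0/2}\big).
\]
Since $r_0/2\ge\sqrt d\ge L^3$, a union bound over the at most $\exp(d^2L)$ elements of $\mathcal A$ has total probability less than $1/20$.

For each $u$, $\Prob(\|\mu_u\|^2>4\theta(n)d)\le e^{-d/2}$, and there are at most $e^{d/4}$ full cliques. Thus all $\|\mu_u\|^2\le8d/L\le d$, except with probability less than $1/20$. On the remaining event, \eqref{eq:error} and $4e^{-L/6}\le\delta_0$ prove the proposition. \qed

\subsection{Proof of Proposition \ref{prop:depth}}\label{app:depth}

\paragraph{Deleted runs.}
Implement each draw of the oracle as a race. Give every clique a fresh exponential clock of mean one. Among the cliques of positive weight, select the one that minimizes clock divided by weight. Order the races by round, then by query, then by position within the query. There are at most $\Lambda=Q(M+1)$ races, and every winner is admissible. A vertex or an edge is \emph{exposed} once it has belonged to a winner. At most $n\Lambda$ vertices are ever exposed.

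For a vertex or an edge $f$, the \emph{$f$-deleted run} uses the same clocks and the same seed for the algorithm, but removes all cliques containing $f$ from every race. It has two properties.
\begin{itemize}
\item It agrees with the real run until $f$ is exposed. Indeed, removing losers does not change the winner of a race, and each answer depends only on the query and on the winners and their vectors.
\item It is independent of $g_f$. If $f$ is a vertex, it is jointly independent of $g_f$ and the vectors of all edges incident to $f$.
\end{itemize}
We use deleted runs to show that three events hold with high probability.

\paragraph{(a) Every vertex of every anchor was exposed in an earlier round.}
Fix a query index and a vertex $v$. If $v$ was not exposed in an earlier round, this query is the same in the real run and in the $v$-deleted run. The clocks for its anchor are fresh. So the probability that $v$ violates (a) at this query is at most
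\[
\E\bigg[\frac{\sum_{c\ni v}\widetilde W_c}{\sum_{c\not\ni v}\widetilde W_c}\bigg],
\]
where the weights are evaluated at the query of the $v$-deleted run. The ratio is taken to be zero if that run has no such query.

Integrate first over the vectors of $v$ and of its incident edges. The query and the denominator do not depend on them. If $c\cup\{v\}$ is admissible, so is $c$. By \eqref{eq:mart}, the conditional mean of $\widetilde W_{c\cup\{v\}}$ is thus at most $\pi(v)e^{-L}\widetilde W_c$. The displayed expectation is therefore at most $\pi(v)e^{-L}$. Summing over vertices and queries, (a) fails with probability at most $Qne^{-L}$.

\paragraph{(b) No unexposed edge between exposed vertices passes.}
More precisely, at the start of each race, no such edge passes for the current query. In addition, at the end of the run, no such edge $e$ satisfies $\langle g_e,x\rangle>\sqrt L\,\|x\|$.

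Fix one of these at most $\Lambda+1$ moments, and fix an edge $e$. If $e$ violates (b) at that moment, the real and $e$-deleted runs still agree. By independence, this has probability at most
\[
e^{-L/2}\,\Prob(\text{both endpoints of }e\text{ are exposed in the }e\text{-deleted run}).
\]
If both endpoints are exposed in the deleted run, then both are exposed in the real run. Indeed, either the two runs agree throughout, or the real run exposes $e$ itself. The sum of the last probability over all $e$ is therefore at most $(n\Lambda)^2$. So (b) fails with probability at most $(\Lambda+1)(n\Lambda)^2e^{-L/2}$.

\paragraph{(c) The output is not aligned with an unexposed vertex.}
That is, no vertex $v$ left unexposed at the end satisfies $\langle g_v,x\rangle>\sqrt{\beta d}\,\|x\|/8$. For a given $v$, comparison with the $v$-deleted run bounds the probability by $e^{-\beta d/128}$. There are at most $2ne^{3\beta d/1000}$ vertices, so (c) fails with probability at most $e^{-L}$.

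\smallskip
Since $n\Lambda$ is bounded by a fixed power of $Qd/\eps$, events (a), (b) and (c) all hold with probability at least $1-e^{-L/3}$. We assume them from now on.

\paragraph{Growth of the exposed graph.}
For an exposed vertex $v$, let $c(v)$ be the first winner containing it. Winners are admissible. By (b), every exposed edge is therefore first exposed in the same race as its later endpoint. So every neighbor of $v$ in the exposed graph that was exposed no later than $v$ belongs to $c(v)$. It follows that every nonempty clique of the exposed graph is contained in $c(v)$, where $v$ is one of its last exposed vertices.

Apply this to an anchor of round $t$. By (a), the anchor is empty or is contained in a winner from an earlier round. The other winners of its query have at most $L$ more vertices than the anchor. By induction, all winners of round $t$ have at most $tL$ vertices.

Now charge each exposed edge to its later endpoint, breaking ties arbitrarily. Each vertex is charged at most $RL$ times. Hence, by \eqref{eq:scales},
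\begin{equation}\label{eq:sparse}
\text{every full clique contains at most }nRL\le n^2/8\text{ exposed edges.}
\end{equation}

\paragraph{The set $\mathcal S$.}
Let $\mathcal S$ consist of the points $x_0$ with $\|x_0\|\le\frac32\sqrt d$ for which some full clique $u$ has the following two properties. The matrix with columns $G_u$ has operator norm at most $3\sqrt d$, and
\[
\langle x_0,g_v\rangle\ge\sqrt\beta\,d/2\quad\text{for all }v\in u,
\qquad
\langle x_0,g_e\rangle\ge\beta d/2\quad\text{for all edges }e\subset u .
\]
This is a finite union of closed sets.

Let $X=\mu_U+\N(0,I_d)$ with $U\sim\pi$. The matrix $G_U$ has at most $n^2\le d$ columns. By standard Gaussian concentration, the two norm bounds hold except with probability $Ke^{-d/K}$. For a column $g$ with coefficient $\lambda\in\{\sqrt\beta,\beta\}$, write $X=\lambda g+\zeta$. Here $\zeta$ is centered Gaussian, independent of $g$, with covariance at most $2I$. Except with probability $Ke^{-d/K}+e^{-L/2}$,
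\[
\langle X,g\rangle\ge\tfrac34\lambda d-2\sqrt{Ld}\ge\lambda d/2,
\]
because $\lambda d\ge L\sqrt d$. A union bound over the columns gives $\E\,\rho(\mathcal S^c)\le e^{-L/3}$.

\paragraph{The output is far from $\mathcal S$.}
Suppose that $\|x-x_0\|\le\eta:=nL/100$ for some $x_0\in\mathcal S$, with associated clique $u$. Then $\|x\|\le2\sqrt d$, and
\[
\sum_{g\in G_u}\langle x-x_0,g\rangle^2\le9d\eta^2 .
\]
So at most $144\eta^2/L^2$ edges of $u$ have $\langle x,g_e\rangle\le\beta d/4$. Likewise, at most $144\eta^2/(\beta d)$ vertices of $u$ have $\langle x,g_v\rangle\le\sqrt\beta\,d/4$. Since $nL^2\le\beta d$, these vertices meet at most $144\eta^2/L^2$ edges of $u$. After discarding both groups of edges, at least
\[
\binom n2-\frac{288\,n^2}{10^4}\ge\frac{n^2}4
\]
edges remain.

Each endpoint $v$ of a remaining edge satisfies $\langle x,g_v\rangle>\sqrt{\beta d}\,\|x\|/8$, so it is exposed by (c). Each remaining edge satisfies $\langle x,g_e\rangle>L\|x\|/8\ge\sqrt L\,\|x\|$, so it is exposed by (b). This contradicts \eqref{eq:sparse}. Hence $\dist(x,\mathcal S)>nL/100$. \qed

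\end{document}
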